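\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Nonparametric Indirect Inference from Departure Times: Root-$n$ Rates for Light-Tailed Queues with Non-Renewal Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-server queue observed only through its departure times is a standard test problem for simulation-based inference. We study this problem when both the inter-arrival and the service distribution are unknown and nonparametric. For stationary queues with exponential moments that satisfy Cram\'er's condition, we prove a dichotomy. If the inter-departure times are independent, the traffic intensity is not identified. In every other case, an indirect inference estimator recovers the traffic intensity and each moment of the service time at rate $n^{-1/2}$, with no smoothness condition on either distribution. Under a further doubling condition on the transform of the service distribution, which uniform, gamma and discrete laws satisfy, the whole service distribution function is recovered at rate $n^{-1/2}$ in $L^2$. A Sobolev-smooth service density is then recovered at the same rate as if the service times had been observed. The proofs rest on an exact moment condition with three scalar unknowns.
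\end{abstract}

\section{Introduction}

Indirect inference (hereafter, II; \citealp{Smith1993}, \citealp{GMR1993}) estimates a structural model by matching statistics of observed and simulated data. Its accuracy depends on how well the binding function, which maps the structural parameters to the expected statistics, can be inverted. In the models for which II is needed this function is intractable, so its invertibility is usually assumed.

A leading example is the G/G/1 queue in which only departures are recorded. \citet{HF2004} estimate such queues by II, and the version with Poisson arrivals and uniform service has become a benchmark for likelihood-free methods \citep{FP2012}. \citet{FOZ2019} include the general queue as their Example 4 and construct derivatives of its simulated criterion by a change of variables. They take both distributions to be known up to finitely many parameters, and they assume a rank condition on the auxiliary moments. This leaves a basic question. How much of what II reports about the service times comes from the data, and how much from the assumed functional forms?

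There are reasons to expect a pessimistic answer. By the theorem of \citet{Burke1956}, the departures of a stationary M/M/1 queue carry no information about the service rate. In general, an inter-departure time is a service time plus an unobserved idle time. Recovering the service distribution is therefore a deconvolution problem in which the error law is unknown. Deconvolution rates are typically slower than direct rates even when the error law is known \citep{Fan1991} or repeated measurements are available \citep{LV1998}.

Earlier work restricts the arrivals or observes more of the system. \citet{Kovalenko1965} studies recovery of the service law from the output under Poisson arrivals; see \citet{Daley1976} for a survey of output processes. \citet{HP2006} estimate the service law of an M/G/1 queue nonparametrically from observations of the workload, and \citet{JK2026} obtain a nearly parametric rate for that problem under smoothness conditions. \citet{ANT2021} review the wider literature. We know of no earlier rate of convergence for the single-server queue when only departures are observed and both distributions are nonparametric.

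This paper shows that the parametric rate is attainable. We consider stationary queues with exponential moments that satisfy Cram\'er's condition. Unless the inter-departure times are independent, the transform of the service distribution near the origin satisfies a Lipschitz bound in terms of the binding function (Theorem \ref{thm:stab}). Consequently, an II estimator recovers the traffic intensity and each service moment at rate $n^{-1/2}$. Under a doubling condition on the true service transform, the bound holds at all frequencies with one constant. The distribution function and the density are then recovered at the rates available from a sample of service times (Theorem \ref{thm:rate}). The exception is necessary, because independent departures do not identify the traffic intensity (Proposition \ref{prop:iid}).

The main idea is a present-value formula. An exponential function of the unobserved sojourn time equals the conditional expectation of a discounted sum of \emph{future} observables. Combining this with a conservation law for the queue gives a moment condition in which the two unknown distributions appear only through three scalars. Once these scalars are known, the service transform is a ratio of observable quantities. Its numerator is quadratic, and its denominator linear, in terms that are small at high frequency, and this prevents the usual amplification of noise.

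Several ingredients have precedents. The present-value formula is a Wald-type identity, related to the martingale of \citet{KW1992}. The argument that the moment condition has a unique solution follows the principal-eigenfunction reasoning of \citet{HS2009}; see \citet{Christensen2017} for estimation in that setting. The elimination of the idle-time law is in the spirit of \citet{Kotlarski1967}. That an atom at zero in a \emph{known} error law can restore direct rates is due to \citet{Hesse1995}. Matching transforms over a sieve by simulation follows \citet{Forneron2023}.

Section 2 sets out the model. Section 3 introduces the auxiliary statistics and inverts the binding function. Section 4 gives the asymptotic properties of the estimators, Section 5 verifies the assumptions for the benchmark queue, and Section 6 concludes. Proofs are in the appendix.

\section{Model and Standard Indirect Inference}

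For a measure $\mu$ on $[0,\infty)$ and complex $t$, write $M_\mu(t):=\int e^{tx}\mu(dx)$. We use the same symbol for a law and its distribution function. The imaginary unit is $\ii$, and $\delta_0$ is the point mass at zero.

\subsection{The Model}

The inter-arrival times $A_i$ are iid with law $F$, the service times $S_i$ are iid with law $G$, and the two sequences are independent. Both laws are on $[0,\infty)$. The waiting time $W_i$, idle time $I_i$, sojourn time $V_i$ and inter-departure time $y_i$ satisfy
\begin{equation}\label{eq:model}
W_i=(V_{i-1}-A_i)^+,\qquad I_i=(A_i-V_{i-1})^+,\qquad V_i=W_i+S_i,\qquad y_i=I_i+S_i .
\end{equation}
The structural parameter is $\theta=(F,G)$, and the traffic intensity is $\rho:=\E S_1/\E A_1$. When $\rho<1$, the stationary solution is $W_0=\sup_{k\ge0}\sum_{l=1}^k(S_{-l}-A_{1-l})$ \citep{Loynes1962}. We observe $y_1,\dots,y_n$ from this solution under $\theta^0=(F^0,G^0)$.

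Let $\F_i:=\sigma(A_l,S_l:l\le i)$. Then $S_i$ is independent of $(\F_{i-1},W_i,I_i)$, and
\begin{equation}\label{eq:cons}
W_iI_i=0,\qquad y_i-V_i=A_i-V_{i-1}.
\end{equation}

Fix $\eta>0$ and $B>1$. The parameter space is
\[
\Theta:=\big\{(F,G):\ M_F(4\eta)\le B,\ \ M_G(4\eta)\le B,\ \ M_G(\eta)M_F(-\eta)\le1-1/B\big\}.
\]
Every pair with exponential moments and $\rho<1$ lies in $\Theta$ for some $(\eta,B)$. By Jensen's inequality, and by bounding the supremum in $e^{\eta W_0}$ by a sum, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:unif}
\E A_1-\E S_1\ge1/(\eta B),\qquad \E e^{\eta V_0}\le B^2 .
\end{equation}
By \eqref{eq:cons}, $\E y_1=\E A_1$. Hence $\E I_1>0$.

\subsection{Standard Indirect Inference}

An II estimator minimises a distance between auxiliary statistics $\hat\beta$, computed from the data, and their average $\bar\beta^R(\theta)$ over $R$ samples simulated under $\theta$. For the queue, the statistics are commonly features of the marginal law of $y_i$, such as quantiles or the parameters of a fitted mixture. Such statistics cannot work without restrictions on $(F,G)$. Indeed, the queue with zero service times and with inter-arrival law equal to the law of $y_i$ reproduces the marginal exactly. The auxiliary statistics must therefore measure serial dependence.

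\section{A Nonparametric Indirect Inference Approach}

\subsection{Assumptions}

\begin{assumption}\label{a:cramer}
$\theta^0\in\Theta$, and there is a $\gamma>0$ such that $M_{G^0}(\gamma)M_{F^0}(-\gamma)=1$.
\end{assumption}

\begin{assumption}\label{a:dep}
Under $\theta^0$, the sequence $(y_i)$ is not iid.
\end{assumption}

\begin{assumption}\label{a:doub}
$\sup_{\tau\in\mathbb R}\Gamma(\tau)<\infty$, where
\[
\Gamma(\tau):=\frac{\max_{|\zeta|\le2\eta}|M_{G^0}(\ii\tau+\zeta)|}{\max_{|\zeta|\le\eta}|M_{G^0}(\ii\tau+\zeta)|}.
\]
\end{assumption}

The second part of Assumption \ref{a:cramer} is Cram\'er's condition, which is standard for light-tailed queues. It implies that some customers wait. Assumption \ref{a:dep} concerns only observables. Among M/G/1 and GI/M/1 queues with non-zero service, it excludes only M/M/1 \citep{DFM1973,Laslett1975}. Assumption \ref{a:doub} is the doubling condition, and is used only for the distribution function and the density. It allows the characteristic function of $G^0$ to have zeros and fixes no rate of decay. Section 5 gives sufficient conditions. No smoothness is required of $F^0$.

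\subsection{Auxiliary Statistics and an Exact Moment Condition}

Let $\Psi$ be the countable set of instruments
\[
\psi=\exp(-\nu_0y_0-\nu_1y_{-1}-\dots-\nu_{p-1}y_{1-p}),\qquad p\ge0,\quad \nu_l\in\{0,1,2,\dots\}.
\]
It contains the constant $1$. Let $p_\psi$ be the smallest $p$ that represents $\psi$, and let $\cH$ be the real linear span of $\Psi$. Put $\cU:=\{0,\eta/2,\eta/3,\dots\}$. The binding function $\beta(\theta)$ is the collection
\[
\beta_{\psi,u,k}(t):=\E\big[\psi\,e^{ty_1+uy_{1+k}}\big],\qquad \psi\in\Psi,\quad u\in\cU,\quad k\ge1,\quad |\re t|\le\eta .
\]
We use the same formula for $\psi\in\cH$ and $u\in[0,\eta)$. The variable inside the expectation spans $p_\psi+k+1$ consecutive observations. If this number is at most $n/2$, let $\hat\beta_{\psi,u,k}(t)$ be its average over all positions in the sample. Otherwise set $\hat\beta_{\psi,u,k}(t)=0$.

Choose weights $a_{\psi,u}>0$ with $\sum_{\psi,u}a_{\psi,u}(1+p_\psi)<\infty$. For $j\in\mathbb Z$, let $D_j:=\{t:|\re t|\le\eta,\ |\im t-j|\le1\}$, and define
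\[
\|\beta\|_j^2:=\sum_{\psi\in\Psi}\sum_{u\in\cU}\sum_{k\ge1}\frac{a_{\psi,u}}{k^3}\int_{D_j}|\beta_{\psi,u,k}|^2,
\qquad
\Delta_j(\theta):=\|\beta(\theta)-\beta(\theta^0)\|_j ,
\]
where the integral is with respect to area. Thus $\Delta_j$ measures the discrepancy at frequencies near $j$.

Fix $u\in(0,\eta)$. For $\xi=(z,s,m)$ with $0<z<1$, define the discounted sum
\[
Z_i(\xi):=\sum_{k\ge1}z^{k-1}\big(e^{uy_{i+k}}-s\big).
\]
The following quantities depend on the queue only through $\beta(\theta)$:
\begin{equation}\label{eq:obs}
\begin{aligned}
L_\psi(t)&:=\E[\psi e^{ty_1}]=\beta_{\psi,0,1}(t),\\
P_\psi(t;\xi)&:=\E[\psi e^{ty_1}Z_1(\xi)]=\textstyle\sum_{k\ge1}z^{k-1}\{\beta_{\psi,u,k}(t)-sL_\psi(t)\},\\
g_\psi(\xi)&:=\E\big[\psi\{e^{uy_1}Z_1(\xi)-mZ_0(\xi)\}\big]\\
&\phantom{:}=P_\psi(u;\xi)-m\{L_\psi(u)-sL_\psi(0)+zP_\psi(0;\xi)\}.
\end{aligned}
\end{equation}
From these, and suppressing $\xi$, form
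\begin{equation}\label{eq:NH}
\begin{aligned}
K_\psi(t)&:=P_\psi(t;\xi)/(ms), &\qquad \omega_\psi&:=zmK_\psi(0)-L_\psi(0),\\
N_\psi(t)&:=K_1(t)L_\psi(t)-K_\psi(t)L_1(t), & H_\psi(t)&:=\omega_1L_\psi(t)-\omega_\psi L_1(t).
\end{aligned}
\end{equation}
The subscript $1$ denotes the constant instrument. The structural value of $\xi$ is
\[
\xi(\theta):=\Big(\frac1{M_F(u)M_G(-u)},\ M_G(u),\ M_F(u)\Big).
\]
By \eqref{eq:unif} and Jensen's inequality, it lies in the compact set $\Xi:=[1/B,e^{-u/(\eta B)}]\times[1,B]^2$.

\begin{proposition}\label{prop:id}
Let $\theta\in\Theta$, $u\in(0,\eta)$ and $\xi=\xi(\theta)$. Under $\theta$, for all $\psi\in\cH$ and $|\re t|\le\eta$,
\begin{itemize}
\item[(a)] $\E[Z_0(\xi)\mid\F_0]=ms\,e^{-uV_0}$;
\item[(b)] $g_\psi(\xi)=0$;
\item[(c)] $M_G(t-u)\,H_\psi(t)=N_\psi(t)$.
\end{itemize}
\end{proposition}

Part (b) is a family of moment conditions for three scalars, with no infinite-dimensional nuisance parameter. Part (c) then gives the service transform. These equations lose their content when the departures are independent, and no other method can succeed in that case. Define the tilted law $G^*(dx):=e^{\gamma x}G^0(dx)/M_{G^0}(\gamma)$.

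\begin{proposition}\label{prop:iid}
Suppose that Assumption \ref{a:cramer} holds and Assumption \ref{a:dep} fails. Then $y_i$ has law $F^0$, and $F^0=G^*$. The parameter $(F^0,\delta_0)\in\Theta$ generates the same law for the data as $\theta^0$, so no estimator of $\rho$ is consistent at both.
\end{proposition}

\subsection{Inverting the Binding Function}

The next result compares the true queue with every queue in $\Theta$. The competing queue need not satisfy Cram\'er's condition or Assumptions \ref{a:dep} and \ref{a:doub}.

\begin{theorem}\label{thm:stab}
Suppose that Assumptions \ref{a:cramer} and \ref{a:dep} hold.
\begin{itemize}
\item[(a)] There are $\delta>0$ and $C<\infty$ such that, for all $\theta=(F,G)\in\Theta$,
\[
\max_{|\zeta|\le\delta}|M_G(\zeta)-M_{G^0}(\zeta)|\le C\Delta_0(\theta).
\]
\item[(b)] If Assumption \ref{a:doub} also holds, there is a $C<\infty$ such that, for all $\theta\in\Theta$, $j\in\mathbb Z$ and real $\tau$ with $|\tau-j|\le1/2$,
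\[
|M_G(\ii\tau)-M_{G^0}(\ii\tau)|\le C\{\Delta_0(\theta)+\Delta_j(\theta)\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
In ordinary deconvolution the constant in a bound such as (b) grows with the frequency. To see why it does not here, let $\sigma$ be the size of $M_{G^0}$ near $\ii\tau$. Both $K_\psi$ and $L_\psi$ are of order $\sigma$. An error $\epsilon\ll\sigma$ in them changes $N_\psi$ by $O(\sigma\epsilon)$ and $H_\psi$ by $O(\epsilon)$. Away from its zeros, $H_\psi$ is of exact order $\sigma$ for a suitable $\psi$, because the idle time has an atom at zero. The ratio $N_\psi/H_\psi$ therefore changes by $O(\epsilon)$, however small $\sigma$ is.
\end{remark}

\section{Asymptotic Properties}

Fix $h\in(0,1]$, possibly depending on $n$, and define
\[
\|\beta\|^2:=\sum_{j\in\mathbb Z}b_j\|\beta\|_j^2,\qquad b_j:=\frac1{1+j^2}+h\,\mathbf 1\{|j|\le1+1/h\}.
\]
The sum $\sum_jb_j$ is bounded uniformly in $h$. The choice of $h$ matters only for density estimation; otherwise one may take $h=1$.

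Let $\Theta_n\subset\Theta$ be a finite set such that each $\theta\in\Theta$ has some $\theta'\in\Theta_n$ with $\|\beta(\theta)-\beta(\theta')\|\le n^{-1/2}$. Such a set exists by Lemma \ref{l:var}. For $\theta\in\Theta_n$, let $\bar\beta^R(\theta)$ be the average of the auxiliary statistics over $R\ge|\Theta_n|$ independent stationary samples of length $n$ simulated under $\theta$. The II estimator is
\[
\hat\theta=(\hat F,\hat G)\in\arg\min_{\theta\in\Theta_n}\|\hat\beta-\bar\beta^R(\theta)\|.
\]
Let $\hat\rho$ and $\rho^0$ be the traffic intensities of $\hat\theta$ and $\theta^0$.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{a:cramer} and \ref{a:dep} hold.
\begin{itemize}
\item[(a)] $\E(\hat\rho-\rho^0)^2=O(1/n)$, and for every integer $q\ge1$,
\[
\E\Big(\int x^q\,\hat G(dx)-\int x^q\,G^0(dx)\Big)^2=O(1/n).
\]
\item[(b)] If Assumption \ref{a:doub} also holds, then
\[
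\E\int_0^\infty\{\hat G(x)-G^0(x)\}^2dx=O(1/n).
\]
\item[(c)] Suppose that Assumption \ref{a:doub} holds and that $\int(1+\tau^2)^\alpha|M_{G^0}(\ii\tau)|^2d\tau<\infty$ for some $\alpha>0$, so that $G^0$ has a density $p^0$. Take $h=n^{-1/(2\alpha+1)}$ and $\hat p(x):=(2\pi)^{-1}\int_{-1/h}^{1/h}e^{-\ii\tau x}M_{\hat G}(\ii\tau)\,d\tau$. Then
\[
\E\int\{\hat p(x)-p^0(x)\}^2dx=O\big(n^{-2\alpha/(2\alpha+1)}\big).
\]
\end{itemize}
\end{theorem}

These are the rates of the sample moments, the empirical distribution function and a kernel density estimator computed from $n$ observed service times.

The traffic intensity also has an asymptotically normal estimator. Take a positive $u\in\cU$ and $\psi_1,\dots,\psi_4\in\cH$, and put $g:=(g_{\psi_1},g_{\psi_2},g_{\psi_3})'$. A hat on a quantity in \eqref{eq:obs} or \eqref{eq:NH} means that $\beta$ is replaced by $\hat\beta$. Let $\check\xi$ be the result of one Newton step for the equation $\hat g(\xi)=0$, started at $\xi(\hat\theta)$. With $\hat N_{\psi_4}$ and $\hat H_{\psi_4}$ evaluated at $\check\xi$, set
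\[
\check\rho:=\Big(\frac1n\sum_{i=1}^ny_i\Big)^{-1}\,\partial_t\,\frac{\hat N_{\psi_4}(t)}{\hat H_{\psi_4}(t)}\bigg|_{t=u}.
\]

\begin{theorem}\label{thm:norm}
Suppose that Assumptions \ref{a:cramer} and \ref{a:dep} hold, and let $u\in\cU$ be positive and sufficiently small. There are $\psi_1,\dots,\psi_4\in\cH$ such that, under $\theta^0$ and at $\xi(\theta^0)$, the matrix $\partial_\xi g$ is non-singular and $H_{\psi_4}(u)\ne0$. For any such choice, $\sqrt n(\check\rho-\rho^0)$ converges in distribution to $N(0,\Sigma)$ for some $\Sigma\in[0,\infty)$.
\end{theorem}

\begin{remark}
The estimator in Theorem \ref{thm:rate} uses all instruments and all $u\in\cU$, so it needs no knowledge of which ones are informative. In Theorem \ref{thm:norm}, the admissible $u$ and instruments depend on $\theta^0$, as with any rank condition. The constants in all three theorems depend on $\theta^0$, and no uniformity is claimed as $\theta^0$ approaches a queue with independent departures.
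\end{remark}

\section{Illustrative Example: Bounded Service Times}

The assumptions are easy to check in the cases used in practice.

\begin{proposition}\label{prop:ex}
Let $\theta^0\in\Theta$.
\begin{itemize}
\item[(a)] If $G^0$ has bounded support and $\Pr(S_1>A_1)>0$, then Assumptions \ref{a:cramer} and \ref{a:dep} hold.
\item[(b)] Suppose that, for some integer $q\ge0$, the $q$-th distributional derivative of the measure $G^0$ is a signed measure $\mu$ that has an atom and satisfies $\int e^{2\eta x}|\mu|(dx)<\infty$. Then Assumption \ref{a:doub} holds. It also holds if $G^0$ is a gamma law.
\end{itemize}
\end{proposition}

Part (b) with $q=0$ covers every law with an atom. With $q=1$ it covers compactly supported densities of bounded variation that have a jump.

In the benchmark queue, $G^0$ is uniform on an interval $[v_1,v_2]$ and the arrivals are Poisson. By Proposition \ref{prop:ex}, all three assumptions hold, for suitable $(\eta,B)$, whenever the queue is stable. They continue to hold for any arrival law that has an exponential moment, has mean above $(v_1+v_2)/2$, and puts mass below $v_2$. Thus the service distribution function is estimable at rate $n^{-1/2}$ in $L^2$ by a researcher who knows neither that it is uniform nor that the arrivals are Poisson.

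\section{Discussion}

For light-tailed queues that satisfy Cram\'er's condition, departure times either fail to identify the traffic intensity or determine it at the parametric rate. Serial dependence in the data separates the two cases. In the second case, under the doubling condition, the rates for the service distribution are those for directly observed service times.

Our results concern statistical accuracy. We have not bounded the size of $\Theta_n$ or the cost of the minimisation, and the requirement on $R$ was chosen to keep the proof short. We give no rate for the arrival distribution function and do not compute an efficiency bound. The present-value formula uses exponential moments, so heavy-tailed queues would need a different argument.

\appendix
\section*{Appendix A. Proofs of Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

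Positive constants $c$ and $C$ may change from line to line. They may depend on $\theta^0$, $\eta$, $B$, the weights, and the finitely many instruments and the value of $u$ in use. They never depend on $\theta$, $n$, $h$ or the frequency.

By the Stone--Weierstrass theorem in the variables $e^{-y_l}$, the instruments in $\Psi$ determine finite signed measures on the past. In particular, if $U$ is integrable and $\E[\psi U]=0$ for all $\psi\in\Psi$, then $\E[U\mid y_0,y_{-1},\dots]=0$. We write $\psi_{[k]}\in\cH$ for $\psi$ evaluated at $(y_{-k},y_{-k-1},\dots)$. Define
\[
J_\psi(\zeta):=\E[\psi e^{\zeta I_1}],\qquad w_\psi(\zeta):=\E[\psi(e^{-\zeta W_1}-1)],\qquad r(\zeta):=M_F(\zeta)M_G(-\zeta).
\]
Since $I_1\le A_1$, the function $J_\psi$ is analytic on $\re\zeta<4\eta$ and bounded there uniformly in $\theta\in\Theta$. Since $W_1I_1=0$, we have $e^{tI_1-\zeta W_1}=e^{tI_1}+e^{-\zeta W_1}-1$. Together with the independence of $S_1$ and of $A_1$, this gives, wherever the terms are finite,
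\begin{align}
\E[\psi e^{ty_1}]&=M_G(t)J_\psi(t),\label{eq:L}\\
\E[\psi e^{ty_1-\zeta V_1}]&=M_G(t-\zeta)\{J_\psi(t)+w_\psi(\zeta)\},\label{eq:K}\\
M_F(\zeta)\,\E[\psi e^{-\zeta V_0}]&=J_\psi(\zeta)+w_\psi(\zeta).\label{eq:X}
\end{align}
These identities hold for every bounded $\F_0$-measurable $\psi$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:id}}]
(a) Take $t=0$ and $\zeta=u$ in \eqref{eq:K}, and eliminate $w_\psi(u)$ and $J_\psi(u)$ using \eqref{eq:X} and \eqref{eq:L}. This gives
\[
\E[e^{-uV_1}\mid\F_0]=M_G(-u)\big\{me^{-uV_0}+1-s^{-1}\E[e^{uy_1}\mid\F_0]\big\}.
\]
Multiply by $zms$ and use $zmM_G(-u)=1$ to obtain
\[
ms\,e^{-uV_0}=\E[e^{uy_1}-s\mid\F_0]+z\,\E[ms\,e^{-uV_1}\mid\F_0].
\]
Now iterate. The remainder tends to zero because $z<1$ and $e^{-uV_k}\le1$. The series converges in $L^1$ because $y_k\le A_k+S_k$.

(b) By (a) and \eqref{eq:cons}, $\E[e^{uy_1}Z_1\mid\F_0]=ms\,\E[e^{u(A_1-V_0)}\mid\F_0]=m\,\E[Z_0\mid\F_0]$.

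(c) By (a) and \eqref{eq:K},
\begin{equation}\label{eq:K2}
K_\psi(t)=M_G(t-u)\{J_\psi(t)+w_\psi(u)\}.
\end{equation}
Setting $t=0$ shows that $\omega_\psi=w_\psi(u)$. Substituting \eqref{eq:L} and \eqref{eq:K2} into \eqref{eq:NH} gives
\begin{equation}\label{eq:H}
H_\psi(t)=M_G(t)\{\omega_1J_\psi(t)-\omega_\psi J_1(t)\}
\end{equation}
and $N_\psi(t)=M_G(t-u)H_\psi(t)$.
\end{proof}

\begin{lemma}\label{l:var}
\begin{itemize}
\item[(a)] The sequence $(y_i)$ is strongly mixing at a geometric rate, uniformly in $\theta\in\Theta$.
\item[(b)] There is a constant $C_0$, depending only on $B$, such that for all $\theta\in\Theta$, $\psi\in\Psi$, $u\in\cU$, $k\ge1$ and $|\re t|\le\eta$,
\[
\E|\hat\beta_{\psi,u,k}(t)-\beta_{\psi,u,k}(t)|^2\le C_0(p_\psi+k)/n .
\]
\item[(c)] The set $\beta(\Theta)$ is totally bounded for $\|\cdot\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Run a copy of \eqref{eq:model} from $V_0'=0$ with the same inputs $(A_i,S_i)_{i\ge1}$. The copy is independent of $\F_0$, satisfies $V_i'\le V_i$, and coincides with $V_i$ from the first $i\ge1$ at which $W_i=0$. If $W_1,\dots,W_d$ are all positive, then $V_0+\sum_{i\le d}(S_i-A_i)>0$. By Markov's inequality and \eqref{eq:unif}, this has probability at most $B^2(1-1/B)^d$. Outside this event the two outputs agree after time $d$. Hence the mixing coefficient between $(y_i)_{i\le0}$ and $(y_i)_{i>d}$ is at most $2B^2(1-1/B)^d$.

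(b) The summand is bounded in modulus by $e^{\eta(A_1+S_1+A_{1+k}+S_{1+k})}$, so its fourth moment is at most $B^4$. For real variables $X,X'$ with mixing coefficient $a$, the inequality of \citet{Davydov1968} states that $|\mathrm{Cov}(X,X')|\le12a^{1/2}\|X\|_4\|X'\|_4$. The covariances of the summands are therefore bounded, and they decay geometrically beyond lag $p_\psi+k$. This proves the bound when $p_\psi+k+1\le n/2$. Otherwise the error is $|\beta_{\psi,u,k}(t)|\le B$ and $(p_\psi+k)/n\ge1/4$, so the bound again holds.

(c) Each coordinate of $\beta(\theta)$ is analytic and bounded by $B^4$ on $\re t<4\eta$. By Montel's theorem and a diagonal argument, every sequence in $\beta(\Theta)$ has a pointwise convergent subsequence. The norm is the $L^2$ norm of a finite measure, so dominated convergence applies.
\end{proof}

The next lemma is used to show that the moment condition has a unique solution.

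\begin{lemma}\label{l:PF}
Let $\theta\in\Theta$, $u\in(0,\eta)$ and $m=M_F(u)$. For $\psi\in\cH$ and bounded measurable $f$, put
\[
T_d(\psi,f):=m^{-d}\,\E\big[\psi\,e^{u(y_1+\dots+y_d)}f(V_d)\big].
\]
Then $B^{-2}\le T_d(1,1)\le B^2$. Moreover, $T_d(\psi,f)\to\lambda_f\,\E[\psi e^{-uV_0}]$ as $d\to\infty$, where the constant $\lambda_f$ does not depend on $\psi$.
\end{lemma}

\begin{proof}
By \eqref{eq:cons}, $\sum_{i=1}^dy_i=\sum_{i=1}^dA_i+V_d-V_0$. Hence $T_d(\psi,f)=\E[\psi e^{-uV_0}e^{u\tilde V_d}f(\tilde V_d)]$, where $\tilde V$ starts from $V_0$ and has inter-arrival law $e^{ux}F(dx)/m$. This law is stochastically larger than $F$, so we may couple the queues with $\tilde V_d\le V_d$. The two bounds then follow from \eqref{eq:unif} and Jensen's inequality, and $e^{u\tilde V_d}$ is uniformly integrable.

The tilted queue is stable. Let $V^\circ$ be a stationary version of it, with the same inputs and an independent initial state. It is independent of $\F_0$ and satisfies $\E e^{\eta V_0^\circ}\le B^2$. The two paths coincide once the larger has had a zero waiting time, which happens almost surely. The limit follows with $\lambda_f=\E[e^{uV_0^\circ}f(V_0^\circ)]$.
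\end{proof}

We now show that the instruments are informative. The first step is a transform version of a classical fact: before a very long wait, the service times look like an iid sample from $G^*$ \citep[cf.][]{Asmussen1982}. Let $\E^*\psi$ be the expectation of $\psi$ when the $y_l$ are iid with law $G^*$.

\begin{lemma}\label{l:tail}
Let Assumption \ref{a:cramer} hold and let $\theta=\theta^0$. For $\psi\in\cH$, the function $w_\psi$ is analytic on $\re\zeta>-\gamma$, and $w_\psi(\zeta)/w_1(\zeta)\to\E^*\psi$ as $\zeta\downarrow-\gamma$.
\end{lemma}

\begin{proof}
By strict convexity, $r<1$ on $(-\gamma,0)$. On this interval $\E e^{-\zeta W_1}\le\sum_kr(\zeta)^k<\infty$, which gives analyticity. Let $\psi':=e^{-\nu y_0}\psi_{[1]}$ for an integer $\nu\ge0$. By \eqref{eq:X}, stationarity and \eqref{eq:K},
\begin{equation}\label{eq:rec}
J_{\psi'}(\zeta)+w_{\psi'}(\zeta)=M_F(\zeta)M_G(-\nu-\zeta)\{J_\psi(-\nu)+w_\psi(\zeta)\},\qquad-\gamma<\re\zeta<4\eta .
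\end{equation}
For $\psi=1$ and $\nu=0$ this reads $(1-r)(1+w_1)=1-J_1$. As $\zeta\downarrow-\gamma$ we have $r(\zeta)\to1$, while $J_1(-\gamma)<1$ because $\E I_1>0$. Thus $w_1(\zeta)\to\infty$.

Divide \eqref{eq:rec} by $w_1(\zeta)$. The $J$ terms are bounded. So if the limit in the lemma exists for $\psi$, it exists for $\psi'$, and it is multiplied by $M_F(-\gamma)M_G(\gamma-\nu)=\int e^{-\nu x}G^*(dx)$. Induction on $p_\psi$ and linearity complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:iid}}]
Let $(y_i)$ be iid and $u\in(0,\eta)$. Proposition \ref{prop:id}(b) with $\psi=1$ gives $(\E e^{uy_1}-m)\E Z_0=0$, and $\E Z_0>0$ by part (a). Since $u$ is arbitrary, $y_1$ has law $F^0$.

If $\E\psi=0$, independence gives $J_\psi(u)=0$ by \eqref{eq:L}, and $\E[\psi e^{-uV_0}]=0$ by Proposition \ref{prop:id}(a). By \eqref{eq:X} and analyticity, $w_\psi\equiv0$. Lemma \ref{l:tail} then gives $\E^*\psi=0$. Hence $\E=\E^*$ on $\cH$, and $F^0=G^*$.

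Finally, $(F^0,\delta_0)$ lies in $\Theta$ and has $y_i=A_i$. Its traffic intensity is zero, whereas Assumption \ref{a:cramer} forces $\rho^0>0$.
\end{proof}

\begin{lemma}\label{l:rank}
Let Assumptions \ref{a:cramer} and \ref{a:dep} hold and let $\theta=\theta^0$. For all sufficiently small $u>0$:
\begin{itemize}
\item[(a)] the vectors $(J_\psi(u),w_\psi(u))$, over $\psi\in\cH$ with $\E\psi=0$, span $\mathbb R^2$;
\item[(b)] the functionals $\E\psi$, $\E[\psi e^{uy_1}]$ and $\E[\psi e^{-uV_0}]$ are linearly independent on $\cH$;
\item[(c)] there is a $\psi^*\in\cH$ with $w_1(u)\,\E[\psi^*\mathbf 1\{I_1=0\}]\ne w_{\psi^*}(u)\Pr(I_1=0)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Assumption \ref{a:dep}, $\E\ne\E^*$ on $\cH$. So there is a $\psi\in\cH$ with $\E\psi=0$ and $\E^*\psi=1$. Write $J_{[k]}$ and $w_{[k]}$ for the transforms associated with $\psi_{[k]}$. By Lemma \ref{l:tail} and \eqref{eq:rec},
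\begin{equation}\label{eq:two}
\lim_{\zeta\downarrow-\gamma}\frac{w_{[k]}(\zeta)}{w_1(\zeta)}=1,\qquad J_{[k+1]}+w_{[k+1]}=r\,w_{[k]} .
\end{equation}
The shift on the iid inputs is mixing and $\psi$ is bounded, so $\E[\psi_{[k]}U]\to0$ for every integrable $U$. In particular, $J_{[k]}(\zeta)\to0$ for $\re\zeta<4\eta$, and $w_{[k]}(\zeta)\to0$ for $\re\zeta>-\gamma$.

(a) It suffices to show that, for some $k$, the determinant $J_{[k]}w_{[k+1]}-J_{[k+1]}w_{[k]}$ is not identically zero on the strip $-\gamma<\re\zeta<4\eta$. Its zeros then cannot accumulate at $0$.

Suppose that all these determinants vanish identically. No $w_{[k]}$ is identically zero, by \eqref{eq:two}. So the meromorphic function $\ell:=J_{[k]}/w_{[k]}$ does not depend on $k$, and $(1+\ell)w_{[k+1]}=rw_{[k]}$. With $Q:=r/(1+\ell)$ we obtain
\[
w_{[k]}=Q^kw_{[0]},\qquad J_{[k]}=Q^kJ_{[0]} .
\]
If $J_{[0]}\equiv0$, then $Q=r>1$ on $(0,\eta)$, which contradicts $w_{[k]}\to0$.

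Otherwise $Q=J_{[1]}/J_{[0]}$ extends meromorphically to the half-plane $\re\zeta<4\eta$, and the identity $J_{[k]}=Q^kJ_{[0]}$ extends with it. Since $J_{[k]}\to0$, we have $|Q|<1$ off the zeros of $J_{[0]}$. The singularities of $Q$ are therefore removable, and the maximum principle gives $|Q|<1$ on the whole half-plane. But \eqref{eq:two} gives $Q(-\gamma)=\lim_{\zeta\downarrow-\gamma}w_{[1]}(\zeta)/w_{[0]}(\zeta)=1$, a contradiction.

(b) This follows from (a), \eqref{eq:L} and \eqref{eq:X}.

(c) We have $\Pr(I_1=0)\ge\Pr(W_1>0)>0$. Choose $k$ so large that $\E[\psi_{[k]}\mathbf 1\{I_1=0\}]\ne\Pr(I_1=0)$, and put $\psi^*=\psi_{[k]}$. By \eqref{eq:two}, the difference of the two sides in (c) is non-zero for $u$ near $-\gamma$. It is analytic on $\re u>-\gamma$, so it is non-zero for all small $u>0$.
\end{proof}

From now on, fix a positive $u\in\cU$ for which Lemma \ref{l:rank} holds and $3u\le\min(\eta,1/2)$. A superscript $0$ marks quantities computed under $\theta^0$, and $\xi^0:=\xi(\theta^0)$. If $|\tau-j|\le1/2$ and $|t-\ii\tau|\le2u$, the disc of radius $u$ about $t$ lies in $D_j$. The mean value property then gives, for each fixed $\psi\in\cH$ and $v\in\{0,u\}$,
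\[
|\beta_{\psi,v,k}(t)-\beta^0_{\psi,v,k}(t)|\le Ck^{3/2}\Delta_j(\theta).
\]
Since $z$ is bounded away from $1$ on $\Xi$, it follows that, for such $t$ and all $\xi\in\Xi$,
\begin{equation}\label{eq:pt}
|L_\psi(t)-L^0_\psi(t)|+|P_\psi(t;\xi)-P^0_\psi(t;\xi)|\le C\Delta_j(\theta),\qquad|g_\psi(\xi)-g^0_\psi(\xi)|\le C\Delta_0(\theta).
\end{equation}

\begin{lemma}\label{l:xi}
Let Assumptions \ref{a:cramer} and \ref{a:dep} hold.
\begin{itemize}
\item[(a)] The gradients $\partial_\xi g^0_\psi(\xi^0)$, $\psi\in\cH$, span $\mathbb R^3$.
\item[(b)] $|\xi(\theta)-\xi^0|\le C\Delta_0(\theta)$ for all $\theta\in\Theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Expectations are under $\theta^0$ unless stated otherwise, and we write $\xi^0=(z,s,m)$. Let $f_\xi(v):=\E[Z_0(\xi)\mid V_0=v]$. Since $y_k\le A_k+S_k$, both $f_\xi$ and its $\xi$-derivatives are bounded in $v$. By Proposition \ref{prop:id}(a), $f(v):=f_{\xi^0}(v)=ms\,e^{-uv}$. For any $\bar\xi=(\bar z,\bar s,\bar m)$, the definitions give
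\begin{align}
g^0_\psi(\bar\xi)&=\E[\psi e^{uy_1}f_{\bar\xi}(V_1)]-\bar m\,\E[\psi f_{\bar\xi}(V_0)],\label{eq:g}\\
\bar z\,\E[\psi f_{\bar\xi}(V_1)]&=\E[\psi f_{\bar\xi}(V_0)]+\bar s\,\E\psi-\E[\psi e^{uy_1}].\label{eq:pv}
\end{align}
Denote the functionals $\E[\psi f(V_0)]$, $\E\psi$ and $\E[\psi e^{uy_1}]$ by $\Lambda_1$, $\Lambda_2$ and $\Lambda_3$. They are linearly independent by Lemma \ref{l:rank}(b). At $\xi^0$, equation \eqref{eq:pv} says that $\E[\psi f(V_1)]=(\Lambda_1+s\Lambda_2-\Lambda_3)/z$.

(a) Suppose that every $g^0_\psi$ has zero derivative at $\xi^0$ in the direction $(\dot z,\dot s,\dot m)$. Let $\dot f$ be the corresponding derivative of $f_\xi$. By \eqref{eq:g},
\[
\E\big[e^{uy_1}\dot f(V_1)-m\dot f(V_0)-\dot mf(V_0)\ \big|\ y_0,y_{-1},\dots\big]=0 .
\]
Shift this identity by $d$ periods and multiply by $\psi e^{u(y_1+\dots+y_d)}$. Since $T_d(\psi,f)=T_0(\psi,f)$, we obtain
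\[
T_{d+1}(\psi,\dot f)=T_d(\psi,\dot f)+(\dot m/m)\,T_0(\psi,f).
\]
By Lemma \ref{l:PF}, $T_d(\psi,\dot f)$ converges. Taking $\psi=1$ shows that $\dot m=0$. Then $T_d(\psi,\dot f)$ is constant in $d$, so there is a $\lambda$ with $\E[\psi\dot f(V_0)]=\lambda\E[\psi f(V_0)]$ for all $\psi$. Applying this to $\psi_{[1]}$ gives the same relation with $V_1$ in place of $V_0$. Differentiating \eqref{eq:pv} now yields
\[
(\dot z/z+\lambda)(\Lambda_1+s\Lambda_2-\Lambda_3)=\lambda\Lambda_1+\dot s\Lambda_2 .
\]
The coefficient of $\Lambda_3$ gives $\dot z/z+\lambda=0$. Hence $\lambda=\dot s=0$, and $\dot z=0$.

(b) We first show that $\Delta_0(\theta_l)\to0$ implies $\xi(\theta_l)\to\xi^0$. Pass to a subsequence with $\xi(\theta_l)\to\bar\xi\in\Xi$. By \eqref{eq:pt}, the expectation of each $\psi$ under $\theta_l$ converges to its value under $\theta^0$. So the finite-dimensional laws of $(y_i)$ converge weakly. For fixed $d$, the variable $e^{u(y_1+\dots+y_d)}$ has second moment at most $B^{2d}$ on $\Theta$, so its expectation also converges. The bounds in Lemma \ref{l:PF} give $B^{-4}\le(\bar m/m)^d\le B^4$ for every $d$. Thus $\bar m=m$.

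By Proposition \ref{prop:id}(b) under $\theta_l$, and by \eqref{eq:pt}, $g^0_\psi(\bar\xi)=0$ for all $\psi$. As in (a), $T_d(\psi,f_{\bar\xi})$ is then constant in $d$. So there is a $\lambda$ with $\E[\psi f_{\bar\xi}(V_i)]=\lambda\E[\psi f(V_i)]$ for $i=0,1$ and all $\psi$. Equation \eqref{eq:pv} becomes
\[
(\lambda\bar z/z)(\Lambda_1+s\Lambda_2-\Lambda_3)=\lambda\Lambda_1+\bar s\Lambda_2-\Lambda_3 .
\]
Comparing coefficients gives $\lambda\bar z=z$, $\lambda=1$ and $\bar s=s$. Hence $\bar\xi=\xi^0$.

By (a), we can choose three instruments for which the vector $g^0$ has a non-singular Jacobian at $\xi^0$. Then $|\xi-\xi^0|\le C|g^0(\xi)|$ near $\xi^0$. By the convergence just proved, there is a $c>0$ such that this bound applies to $\xi(\theta)$ whenever $\Delta_0(\theta)\le c$. Proposition \ref{prop:id}(b) and \eqref{eq:pt} give $|g^0(\xi(\theta))|\le C\Delta_0(\theta)$, which proves the claim in that case. When $\Delta_0(\theta)>c$, the claim holds because $\Xi$ is bounded.
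\end{proof}

Two facts about analytic functions let us divide by transforms that may have zeros.

\begin{lemma}\label{l:an}
\begin{itemize}
\item[(a)] Let $\mu$ be a signed measure on $[0,\infty)$ that has an atom and satisfies $\int e^{2\eta x}|\mu|(dx)<\infty$. Then $\inf_\tau\max_{|\zeta|\le\eta}|M_\mu(\ii\tau+\zeta)|>0$.
\item[(b)] For each $\kappa>0$ there is a $c>0$ with the following property. Let $\varphi_1,\varphi_2$ be analytic and bounded by $1/\kappa$ on $|\zeta|<2\eta$, with $\max_{|\zeta|\le\eta}|\varphi_l|\ge\kappa$ for $l=1,2$. Let $\zeta_0\in\{0,u\}$. Then $|\varphi_1\varphi_2|\ge c$ on some circle with centre $\zeta_0$ and radius in $[u/2,u]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that the maximum tends to zero along a sequence $\tau_l$. Along a subsequence, $e^{\ii\tau_lx}$ converges in the weak-$*$ topology of $L^\infty(|\mu|)$ to some $\chi$, and $|\chi|=1$ at the atom. The transform of the measure $\chi\mu$ vanishes on $|\zeta|\le\eta$, and hence on $\re\zeta<2\eta$. So $\chi\mu=0$, which is impossible because it has an atom.

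(b) Suppose that the claim fails along a sequence of pairs with $c\to0$. By Montel's theorem, a subsequence converges locally uniformly, and neither limit is identically zero. The product of the limits has finitely many zeros in $|\zeta-\zeta_0|\le u$. It is therefore bounded away from zero on one of the circles. Uniform convergence on that circle gives a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stab}}]
Fix $\Gamma_0<\infty$, on which the constants may now depend. Let $\theta\in\Theta$, $\Gamma(\tau)\le\Gamma_0$ and $|\tau-j|\le1/2$. Put
\[
\epsilon:=\Delta_0(\theta)+\Delta_j(\theta),\qquad\sigma:=\max_{|\zeta|\le2\eta}|M_{G^0}(\ii\tau+\zeta)|>0 .
\]
Evaluate the quantities in \eqref{eq:NH} at $\xi(\theta)$ under $\theta$, and at $\xi^0$ under $\theta^0$. Let $\psi^*$ be as in Lemma \ref{l:rank}(c), and write $N$ and $H$ for $N_{\psi^*}$ and $H_{\psi^*}$.

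The function $P^0_\psi(t;\xi)$ is bounded and Lipschitz in $\xi\in\Xi$, uniformly in $t$. So \eqref{eq:pt} and Lemma \ref{l:xi}(b) give, for $\psi\in\{1,\psi^*\}$ and $|t-\ii\tau|\le2u$,
\begin{equation}\label{eq:err}
|L_\psi(t)-L^0_\psi(t)|+|K_\psi(t)-K^0_\psi(t)|+|\omega_\psi-\omega^0_\psi|\le C\epsilon .
\end{equation}
On the same disc, \eqref{eq:L} and \eqref{eq:K2} give
\begin{equation}\label{eq:size}
|L^0_\psi(t)|+|K^0_\psi(t)|\le C\sigma .
\end{equation}
Since $\omega_\psi$ and $L_\psi$ are bounded uniformly on $\Theta$, it follows that
\begin{equation}\label{eq:NHerr}
|H(t)-H^0(t)|\le C_1\epsilon,\qquad|N(t)-N^0(t)|\le C\epsilon(\sigma+\epsilon).
\end{equation}

We next bound $H^0$ from below. By \eqref{eq:H}, $H^0=M_{G^0}M_\mu$, where, under $\theta^0$,
\[
\mu(dx):=\omega^0_1\,\E[\psi^*\mathbf 1\{I_1\in dx\}]-\omega^0_{\psi^*}\Pr(I_1\in dx).
\]
By Lemma \ref{l:rank}(c), $\mu$ has an atom at $0$. Let $\varphi_1(\zeta)=M_{G^0}(\ii\tau+\zeta)/\sigma$ and $\varphi_2(\zeta)=M_\mu(\ii\tau+\zeta)$. The bound $\Gamma(\tau)\le\Gamma_0$ and Lemma \ref{l:an}(a) show that Lemma \ref{l:an}(b) applies with a $\kappa$ that does not depend on $\tau$. Hence $|H^0|\ge c_1\sigma$ on a circle $\mathcal C$ with centre $\ii\tau+u$ and radius in $[u/2,u]$.

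\emph{Case 1: $C_1\epsilon\le c_1\sigma/2$.} Then $|H|\ge c_1\sigma/2$ on $\mathcal C$. Apply Proposition \ref{prop:id}(c) to both queues and use \eqref{eq:NHerr}. For $t\in\mathcal C$,
\[
|M_G(t-u)-M_{G^0}(t-u)|=\frac{\big|N(t)-N^0(t)-M_{G^0}(t-u)\{H(t)-H^0(t)\}\big|}{|H(t)|}\le\frac{C\epsilon\sigma}{c_1\sigma/2}.
\]
The maximum principle gives
\begin{equation}\label{eq:disc}
\max_{|\zeta|\le u/2}|M_G(\ii\tau+\zeta)-M_{G^0}(\ii\tau+\zeta)|\le C\epsilon .
\end{equation}

\emph{Case 2: $C_1\epsilon>c_1\sigma/2$.} Then $|M_{G^0}(\ii\tau)|\le\sigma\le C\epsilon$. We show that $|M_G(\ii\tau)|\le C\epsilon$ as well. Note that $\omega^0_1\ne0$, because some customers wait. If $|\omega_1|<|\omega^0_1|/2$, then \eqref{eq:err} gives $\epsilon\ge c$, and the claim follows from $|M_G(\ii\tau)|\le1$. So assume that $|\omega_1|\ge|\omega^0_1|/2$. By \eqref{eq:err} and \eqref{eq:size}, both $L_1$ and $K_1$ are at most $C\epsilon$ in modulus. With $J_1$ computed under $\theta$, this says that
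\[
|M_G(t)J_1(t)|\le C\epsilon,\qquad|M_G(t-u)\{J_1(t)+\omega_1\}|\le C\epsilon,\qquad|t-\ii\tau|\le2u .
\]
If $|J_1(\ii\tau+u)+\omega_1|\ge|\omega^0_1|/4$, the second inequality at $t=\ii\tau+u$ proves the claim. Otherwise $|J_1(\ii\tau+u)|\ge|\omega^0_1|/4$. Since $|J_1|\le B$, Lemma \ref{l:an}(b) with $\varphi_2=1$ gives a circle about $\ii\tau$, of radius at most $u$, on which $|J_1|\ge c$. The first inequality and the maximum principle then prove the claim.

Taking $\Gamma_0=\sup_\tau\Gamma(\tau)$ proves (b). For (a), take $\tau=j=0$, $\Gamma_0=\Gamma(0)<\infty$ and $\delta=u/2$. Case 1 is \eqref{eq:disc}. In Case 2, $\sigma\ge1$ implies $\epsilon\ge c$, and the bound holds because both transforms are at most $B$ in modulus.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
Integrating Lemma \ref{l:var}(b) against the weights gives $\E\|\hat\beta-\beta(\theta)\|^2\le C/n$ when the data are generated under any $\theta\in\Theta$. This bounds both the squared bias and the variance of one simulated sample. Bounding a maximum of the centred terms by their sum gives
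\[
\E\max_{\theta\in\Theta_n}\|\bar\beta^R(\theta)-\beta(\theta)\|^2\le\frac Cn+\frac{C|\Theta_n|}{nR}\le\frac{2C}n .
\]
The definitions of $\hat\theta$ and $\Theta_n$ imply that
\[
\|\beta(\hat\theta)-\beta(\theta^0)\|\le2\|\hat\beta-\beta(\theta^0)\|+2\max_{\theta\in\Theta_n}\|\bar\beta^R(\theta)-\beta(\theta)\|+n^{-1/2}.
\]
Writing $\hat\Delta_j:=\Delta_j(\hat\theta)$, we conclude that
\begin{equation}\label{eq:ms}
\textstyle\sum_jb_j\,\E\hat\Delta_j^2\le C/n .
\end{equation}

(a) By Theorem \ref{thm:stab}(a) and Cauchy's estimate, the $q$-th moments of $\hat G$ and $G^0$ differ by at most $Cq!\,\delta^{-q}\hat\Delta_0$. Since $\E A_1=\partial_tL_1(0)$, the means of $\hat F$ and $F^0$ differ by at most $C\hat\Delta_0$, by \eqref{eq:pt} and Cauchy's estimate. These means are bounded away from zero by \eqref{eq:unif}. Now apply \eqref{eq:ms}.

(b) Let $D(\tau):=M_{\hat G}(\ii\tau)-M_{G^0}(\ii\tau)$. Since $D(0)=0$, Theorem \ref{thm:stab}(a) and the Schwarz lemma give $|D(\tau)|\le C|\tau|\hat\Delta_0$ for $|\tau|\le\delta$. By Plancherel's identity and Theorem \ref{thm:stab}(b),
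\[
\int(\hat G-G^0)^2dx=\frac1{2\pi}\int\frac{|D(\tau)|^2}{\tau^2}\,d\tau\le C\sum_j\frac{\hat\Delta_0^2+\hat\Delta_j^2}{1+j^2}.
\]
The expectation of the right-hand side is $O(1/n)$ by \eqref{eq:ms}.

(c) In the same way,
\[
2\pi\int(\hat p-p^0)^2dx\le C\sum_{|j|\le1+1/h}(\hat\Delta_0^2+\hat\Delta_j^2)+\int_{|\tau|>1/h}|M_{G^0}(\ii\tau)|^2d\tau .
\]
By \eqref{eq:ms}, the expectation is $O(1/(nh)+h^{2\alpha})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:norm}}]
Lemma \ref{l:xi}(a) provides $\psi_1,\psi_2,\psi_3$. Lemma \ref{l:rank}(a) and \eqref{eq:H} provide $\psi_4$. By Proposition \ref{prop:id}(c), the population version of $\check\rho$ is $\partial_tM_{G^0}(0)/\E y_1=\rho^0$.

For a fixed instrument, Lemma \ref{l:var}(b) and Cauchy's formula show that the errors in $\hat\beta_{\psi,v,k}(t)$ and $\partial_t\hat\beta_{\psi,v,k}(t)$, for $t,v\in\{0,u\}$, have $L^2$ norm at most $C(k/n)^{1/2}$. Collect the finitely many such errors that enter $\check\rho$ at lag $k$ in a vector $U_{n,k}$, and include the error of the sample mean in $U_{n,1}$. The weights $z^{k-1}$ decay geometrically. So the sample functions that define $\check\rho$, and their first two $\xi$-derivatives, are within $O_p(n^{-1/2})$ of their population values, uniformly near $\xi^0$.

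By Lemma \ref{l:xi}(b) and \eqref{eq:ms}, $\xi(\hat\theta)-\xi^0=O_p(n^{-1/2})$. Taylor's theorem gives $\check\xi-\xi^0=-\{\partial_\xi g^0(\xi^0)\}^{-1}\hat g(\xi^0)+O_p(1/n)$, and then
\[
\sqrt n(\check\rho-\rho^0)=\sum_{k\ge1}c_k'\sqrt n\,U_{n,k}+o_p(1),
\]
where the non-random vectors $c_k$ decay geometrically.

A stationary, geometrically strongly mixing sequence with finite fourth moments satisfies the central limit theorem, with possibly zero variance \citep{Ibragimov1962}. By Lemma \ref{l:var}(a), each finite partial sum of the series therefore has a centred normal limit. The sum over $k>k_0$ has $L^2$ norm at most $C\sum_{k>k_0}|c_k|k^{1/2}$, which tends to zero as $k_0\to\infty$, uniformly in $n$. Hence the limiting variances converge to a finite $\Sigma$, and the full series converges in distribution to $N(0,\Sigma)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:ex}}]
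(a) The function $x\mapsto\E e^{x(S_1-A_1)}$ is finite and continuous on $[0,\infty)$. It is below $1$ at $\eta$ and tends to infinity, so $\gamma$ exists. Let $\bar v$ be the right endpoint of the support of $G^0$. If $(y_i)$ were iid, Proposition \ref{prop:iid} would give $y_1$ the law $G^*$, and so $y_1\le\bar v$ almost surely. But $y_1=I_1+S_1$ has independent terms and $\Pr(I_1>0)>0$. Hence $\Pr(y_1>\bar v)>0$, a contradiction.

(b) The function $\Gamma$ is finite and continuous, so only large $|\tau|$ matter. We have $M_\mu(t)=(-t)^qM_{G^0}(t)$ for $\re t\le2\eta$. The left-hand side is bounded, and Lemma \ref{l:an}(a) bounds its maxima over the smaller discs from below. For large $|\tau|$, the factor $|t|^q$ varies by a bounded ratio over $|t-\ii\tau|\le2\eta$. So $\Gamma$ is bounded. For a gamma law, $M_{G^0}(t)=(1-t/\lambda)^{-\kappa}$ for some $\lambda,\kappa>0$, and $\Gamma(\tau)\to1$ as $|\tau|\to\infty$.
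\end{proof}

\end{document}
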